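# On Denominators in Semi-Algebraic Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unsatisfiable CNF formula $\mathcal C$ can be refuted by writing $\mathrm{viol}_{\mathcal C}-1$ as a conical junta, where $\mathrm{viol}_{\mathcal C}$ counts falsified clauses. This fragment of Sherali-Adams has been studied with real coefficients and, under the name SubCubeSums, with integer coefficients. We separate the two versions exponentially.

First, we construct 6-CNF formulas on $N$ variables that have representations of constant degree and linear size, although every rational representation has either $2^{\Omega(N^{1/6})}$ terms or a coefficient with denominator $2^{\Omega(N^{1/6})}$. Second, we show that halves are already exponentially stronger than integers. Some formulas of logarithmic width have half-integral representations of polynomial size, while integral ones need degree $\Omega(N)$ and size $2^{\Omega(N)}$. At constant width, we obtain a gap of $O(N)$ versus $2^{\Omega(N^{1/3})}$ between half-integral and integral weights in MaxSAT resolution with weakening. Finally, we give partial monotone functions whose slack matrices at margin one have linear non-negative rank but weakly exponential non-negative integer rank.

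## 1 Introduction

Sherali-Adams proofs are solutions of linear programs, and lower bounds for them usually come from duality. Such arguments do not distinguish integral solutions from fractional ones. For unrestricted proofs, clearing denominators changes neither the degree nor the number of terms. The situation is different when each clause may be used with total weight at most one, since the proof can then no longer be rescaled.

Fleming, Göös, Grosser and Robere [6] showed that every Sherali-Adams refutation can be brought, at the same degree, to the form
$$\mathrm{viol}_{\mathcal C}-\varepsilon=\mathcal J,$$
where $\varepsilon>0$ and $\mathcal J$ is a conical junta. They also showed that insisting on the margin $\varepsilon=1$ can raise the degree from constant to polynomial, and they lifted this separation to non-negative rank. We ask how much further the normal form can be restricted. If margin one is attainable, can it be attained with integer coefficients, or at least with small denominators?

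### 1.1 Certificates as Proofs and as Factorizations

Call a conical junta equal to $\mathrm{viol}_{\mathcal C}-1$ a *certificate* for $\mathcal C$. It is *$q$-integral* if all its coefficients are multiples of $1/q$.

Real certificates are the query version of the $(\#\exists-1)$-game of Göös, Jain and Watson [8]. Certificates with $q=1$ are the SubCubeSums proofs of Filmus, Mahajan, Sood and Vinyals [5], who introduced them to analyse MaxSAT resolution [3]. The lower bounds of [6, 8] hold for real coefficients, and we know of no earlier superpolynomial separation between the two systems. In the related setting of soft arc consistency, fractional weights are known to give better bounds than integral ones [4].

There is a parallel question for matrices. A monotone formula of size $s$ for a function $f$ on $\nu$ bits writes the Karchmer-Wigderson slack matrix $S_f^+-\mathbb 1$ as a sum of at most $\nu s$ rectangles [8, 10]. This factorization is integral. The separation complexity $\mathsf{msep}_1(f)=\mathrm{rank}^+(S_f^+-\mathbb 1)$ discards that information, and we ask how much is lost.

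### 1.2 Our Results

**Exponential Denominators.** Our first result shows that exponentially fine coefficients can be unavoidable. MaxSAT resolution includes the weakening rule throughout this paper.

**Theorem 1.1.** *For every prime $Q\ge7$ and every $L\ge1$ there is an unsatisfiable 3-CNF formula with $N=\Theta(LQ^5)$ variables and $O(N)$ clauses such that:*

1. *It has a MaxSAT resolution refutation of width 3 and length $O(N)$ whose weights are multiples of $Q^{-L}$, and a $Q^L$-integral certificate of degree 3 and size $O(N)$.*
2. *Every rational certificate of degree less than $Q/2$ has a coefficient whose reduced denominator is divisible by $Q^L$.*

*There is also a 6-CNF formula of the same asymptotic size for which item 1 holds with 6 in place of 3, and the conclusion of item 2 holds for all rational certificates of size at most $(4/3)^{(Q-1)/2}$, of any degree.*

For each fixed degree, a constant $Q$ therefore forces a denominator $2^{\Omega(N)}$. Taking $L=Q$ forces either the size or a denominator to be $2^{\Omega(N^{1/6})}$.

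Göös et al. [7] proved that low-degree Sherali-Adams proofs can require coefficients of exponential *magnitude*, which corresponds to an exponentially small margin. Our formulas have margin one, and the obstruction is $Q$-adic. It depends on exactness: at margin $1-1/N$, a common denominator $O(N^2)$ suffices (Proposition 3.2).

**Fixed Denominators.** Next we compare all constant denominators with one another.

**Theorem 1.2.** *Fix $Q\ge2$. There are two infinite families of unsatisfiable CNF formulas, with $N$ denoting the number of variables, such that the following hold for every fixed $q$ not divisible by $Q$.*

1. *The first family has width 6, and has MaxSAT resolution refutations of width 6 and length $O(N)$ whose weights are multiples of $1/Q$. Its $q$-integral certificates have size $2^{\Omega(N^{1/3})}$.*
2. *The second family has $\mathrm{poly}(N)$ clauses of width $O(\log N)$, and has $Q$-integral certificates of degree $O(\log N)$ and size $\mathrm{poly}(N)$. Its $q$-integral certificates have degree $\Omega(N)$ and size $2^{\Omega(N)}$.*

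*The implied constants may depend on $Q$ and $q$.*

Thus denominator $q$ polynomially simulates denominator $Q$ exactly when $Q$ divides $q$, both for certificates and for MaxSAT resolution. For example, deriving two empty clauses from two copies of a formula can be exponentially easier than deriving one from one copy. The lower bounds in item 2 are optimal up to the implied constants, since the truth table gives an integral certificate of degree $N$ and size at most $2^N$.

**Integral Factorizations.** Let $\mathrm{rank}^{\mathbb N}$ denote non-negative rank with both factors required to be integral.

**Theorem 1.3.** *Fix integers $1\le q<Q$. There are $\delta>0$ and an infinite family of partial monotone functions $f$ on $\nu$ bits such that*
$$\mathrm{rank}^{\mathbb N}\big(Q(S_f^+-\mathbb 1)\big)=O(\nu)\qquad\text{and}\qquad\mathrm{rank}^{\mathbb N}\big(q(S_f^+-\mathbb 1)\big)=2^{\Omega(\nu^\delta)}.$$
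*In particular, $\mathsf{msep}_1(f)=O(\nu)$.*

Watson [13] separated non-negative rank from binary rank exponentially for partial 0/1 matrices, and by a factor of $4/3$ for total 0/1 matrices. The matrix $S_f^+-\mathbb 1$ above is fully specified, with integer entries between $0$ and $\nu$.

**Techniques and Earlier Work.** Our constant-width formulas start from the merging paths in the lower bound of [6]. There, only one of two merging paths begins at a known source. We let all $Q$ merging paths do so, which makes a fractional certificate possible.

For Theorem 1.1 we chain $L$ such networks and evaluate a symmetrized identity at impossible parameter values, as in Grigoriev's knapsack bound [9]. We then reason modulo $Q^L$. This step is related to the modular lower bounds for pigeonhole principles of Beame and Riis [2]. Alekseev [1] used divisibility to bound the bit size of refutations of the binary value principle, which is not a CNF formula.

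The closest work to Theorem 1.2 is that of Ikenmeyer and Pak [11]. Their oracle separations for $\#\mathsf P$ say that certain decremented or halved counts have no integral conical juntas of polylogarithmic degree. Their Ramsey-theoretic method detects integrality obstructions of the kind we use. We borrow their viewpoint, including the classical closure of counting functions under binomial coefficients. Our argument is a moment computation, which gives optimal degree bounds and tolerates the error needed for lifting.

### 1.3 Paper Outline

Section 2 fixes definitions and records the tools for passing from degree to size and rank. Section 3 constructs the constant-width formulas and their refutations. Section 4 contains the lower bounds.

## 2 Preliminaries

### 2.1 Proof Systems

We write $(x)_a=x(x-1)\cdots(x-a+1)$, and we identify events and conjunctions with their indicator functions.

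**Conical Juntas.** A conical junta is a sum $\sum_{j=1}^s\lambda_jT_j$, where $\lambda_j>0$ and each $T_j$ is a conjunction of literals. Its *size* is $s$ and its *degree* is the largest width of a $T_j$. The $T_j$ need not be distinct. The least degree of a conical junta equal to $F$ on the cube is $\deg^+(F)$.

**MaxSAT Resolution.** A derivation maintains non-negative weights on clauses, beginning with weight one on each clause of $\mathcal C$. It is a refutation when the empty clause reaches weight one. Our upper bounds use only two of the rules in [3, 5]:

- *Split:* remove weight $w$ from $C$, and add $w$ to each of $C\vee x$ and $C\vee\bar x$.
- *Merge:* the reverse of a split.

Every rule of the full system preserves the total weight falsified by each assignment and creates $O(N)$ clauses. Removing one unit of the empty clause from the final configuration therefore gives a certificate. It is $q$-integral if the weights are multiples of $1/q$, and its size is polynomial in the sizes of the formula and the refutation. Splits and merges increase its size by at most two per step.

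**XOR Substitution.** To form $\mathcal C^\oplus$, replace each variable $x$ by $x'\oplus x''$. Replace each clause $C$ by the $2^{|C|}$ clauses that exclude its falsifying assignments to the new variables. Then $\mathrm{viol}_{\mathcal C^\oplus}$ is $\mathrm{viol}_{\mathcal C}$ composed with XOR.

A split or merge of constant width is simulated by $O(1)$ such steps, with the same weights and twice the width. For lower bounds we use the standard restriction argument, as in [5].

**Lemma 2.1.** *If $\mathcal C^\oplus$ has a certificate of size at most $(4/3)^d$, or of degree at most $d$, then $\mathcal C$ has a certificate of degree at most $d$ whose coefficients all occur in the given one.*

*Proof.* In each pair $x',x''$, fix a random member to a random value. Up to negating variables, this restricts $\mathrm{viol}_{\mathcal C^\oplus}$ to $\mathrm{viol}_{\mathcal C}$. A conjunction that meets more than $d$ pairs survives with probability at most $(3/4)^{d+1}$. Hence some restriction kills all such conjunctions. ∎

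### 2.2 Slack Matrices and Non-negative Rank

For a partial monotone function $f$, the matrix $S_f^+$ has rows $x\in f^{-1}(1)$, columns $y\in f^{-1}(0)$, and entries $|\{i:x_i=1,\ y_i=0\}|$.

The rank $\mathrm{rank}^+(M)$ is the least $r$ such that $M=\sum_{j\le r}a_jb_j^\top$ for non-negative vectors $a_j,b_j$. Requiring these vectors to be integral defines $\mathrm{rank}^{\mathbb N}(M)$.

**Lemma 2.2.** *If $\mathrm{rank}^{\mathbb N}(M)=r$, then the matrix with entries $M_{xy}(M_{xy}-1)$ has non-negative rank at most $r^2+r$.*

*Proof.* Put $u_j=a_j(x)b_j(y)$. The entry equals $\sum_{j\ne j'}u_ju_{j'}+\sum_ju_j(u_j-1)$. For the second sum use
$$ab(ab-1)=a(a-1)\cdot b^2+a\cdot b(b-1),$$
whose factors are non-negative when $a,b\in\mathbb N$. ∎

We use the lifting theorem of Kothari, Meka and Raghavendra [12] in the form given in [6, Theorem 4.8].

**Theorem 2.3.** *Let $F:\{0,1\}^N\to\mathbb R_{\ge0}$ have mean 1, and put $D=\deg^+(F+1/(100N))$. Suppose $D\ge9\deg F$. For every $\beta\ge100\log N$ there is a gadget $g:\{0,1\}^\beta\times\{0,1\}^\beta\to\{0,1\}$ such that the matrix*
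$$(F\circ g^N)(X,Y)=F\big(g(X_1,Y_1),\dots,g(X_N,Y_N)\big)$$
*has non-negative rank $2^{\Omega(\beta D)}$.*

## 3 Upper Bounds

### 3.1 The Network Formulas

Let $Q\ge2$, $L\ge1$ and $n\ge Q$. Put $W=Q(n+1)-1$. Define $t_1=1$, $t_i=Q$ for $2\le i\le L$, and $t_{L+1}=0$. Let $c_i=Qt_i-t_{i+1}$, which is non-negative.

The formula $\mathrm{NET}(Q,L,n)$ has $L$ *stages*. Stage $i$ has layers $0,\dots,n$:

- Layer $0$ has $c_i$ *fixed* nodes, $W$ *spare* nodes and, if $i<L$, $n$ *linked* nodes.
- Each *inner* layer $1,\dots,n-1$ has $W$ nodes.
- Layer $n$ has $n$ *groups* of $Q$ nodes each.

Every node $u$ has a variable $z_u$. The nodes of group $g$ in stage $i$ share a single variable $y_{i,g}$. For $i\ge2$, this is also the variable of the $g$th linked node of stage $i-1$. All other node variables are distinct.

Consecutive layers $A,B$ of a stage are joined by a crossbar, with a switch variable for every pair $(u,v)\in A\times B$. The *row* of $u$ passes through the switches $(u,\cdot)$ in order, and the *column* of $v$ passes through the switches $(\cdot,v)$ in order. Each segment of a row or column carries a variable. The first segment of row $u$ carries $z_u$, the last segment of column $v$ carries $z_v$, and the remaining segment variables are fresh.

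The clauses are as follows.

1. A switch $s$ with incoming segments $r,c$ and outgoing segments $r',c'$ has the clauses
$$s\vee\bar r\vee r',\qquad s\vee\bar c\vee c',\qquad\bar s\vee\bar r\vee c',\qquad\bar s\vee\bar c\vee r'.$$
2. The last segment $r$ of each row has the clause $\bar r$.
3. Each fixed node $u$ has the clause $z_u$.
4. Each group $g$ of stage 1 has the clause $\bar y_{1,g}$.

Informally, tokens travel along disjoint paths until as many as $Q$ of them merge in a group. An occupied group of stage $i+1$ sends one token into stage $i$, and no group of stage 1 may be occupied. There are $N=\Theta(LQ^2n^3)$ variables and $\Theta(N)$ clauses.

**Proposition 3.1.** *$\mathrm{NET}(Q,L,n)$ has a refutation of width 3 by $O(N)$ splits and merges, with all weights multiples of $Q^{-L}$.*

*Proof.* Consider a switch, and suppose we hold $\bar r'$ and $\bar c'$ with weight $w\le1$. Split both on $s$. Split $s\vee\bar r'$ on $r$ and merge with the first switch clause to obtain $s\vee\bar r$. Split $\bar s\vee\bar c'$ on $r$ and merge with the third switch clause to obtain $\bar s\vee\bar r$. Merging the results gives $\bar r$ with weight $w$. The clauses $s\vee\bar c'$ and $\bar s\vee\bar r'$ give $\bar c$ in the same way.

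Process the stages in the order $1,\dots,L$. On entering stage $i$ we hold every $\bar y_{i,g}$ with weight $Q^{1-i}$. Regard this as one clause $\bar z_v$ of weight $Q^{-i}$ for each node $v$ in layer $n$.

Using the clauses at the ends of the rows, apply the switch derivation backwards through each crossbar. We obtain $\bar z_u$ with weight $Q^{-i}$ for every $u$ in layer 0. The linked nodes supply the clauses needed for stage $i+1$. Each fixed node yields the empty clause with weight $Q^{-i}$. The total weight of the empty clause is
$$\sum_{i=1}^Lc_iQ^{-i}=\sum_{i=1}^L\big(t_iQ^{1-i}-t_{i+1}Q^{-i}\big)=1.\qquad∎$$

### 3.2 Rounding

Large denominators can always be traded for a small loss of margin.

**Proposition 3.2.** *If $\mathcal C$ has a certificate of degree $d$ and size $s$, then for every $q\ge1$ the function $\mathrm{viol}_{\mathcal C}-1+s2^d/q$ is a conical junta of degree at most $d$ whose coefficients are multiples of $1/q$.*

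*Proof.* Let the certificate be $\sum_j\lambda_jT_j$, and put
$$E=\sum_j\big(q\lambda_j-\lfloor q\lambda_j\rfloor\big)T_j=q(\mathrm{viol}_{\mathcal C}-1)-\sum_j\lfloor q\lambda_j\rfloor T_j.$$
This function is integer-valued, so its multilinear expansion has integer coefficients. Their absolute values sum to at most $s2^d$. For a monomial $M$, the function $1-M$ is a sum of conjunctions of width at most $\deg M$. Hence $E+s2^d$ is a conical junta with integer coefficients. Add $\sum_j\lfloor q\lambda_j\rfloor T_j$ and divide by $q$. ∎

Some restriction on $q$ is also necessary in Theorem 1.2. If $2(\mathrm{viol}-1)=\sum_{j=1}^ST_j$, then
$$(2S+1)(\mathrm{viol}-1)=\sum_jT_j\cdot\mathrm{viol}+\sum_{j<j'}T_j(1-T_{j'})+\sum_j(j-1)T_j.$$
Thus $\mathrm{NET}(2,1,n)$ has a $q$-integral certificate of degree at most 6 for some odd $q=O(N)$.

## 4 Lower Bounds

### 4.1 Random Inputs to the Network

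For $x\in\mathbb Z^L$, put $x_{L+1}=0$ and
$$\kappa_i=t_i+x_i,\qquad p_i=Q\kappa_i,\qquad\sigma_i=Qx_i-x_{i+1}.$$
Call $x$ *admissible* if $x_i\ge0$, $\kappa_i\le n$ and $\sigma_i\ge0$ for all $i\le L$.

For admissible $x$ we define a distribution $\mu_x$. Independently and uniformly, activate in each stage $i$ a set of $\kappa_i$ groups, a set of $\sigma_i$ spare nodes, and a set of $p_i$ nodes in every inner layer. Fixed nodes are always active. Linked nodes and nodes of layer $n$ are active when the corresponding group is. Since
$$\kappa_{i+1}+c_i+\sigma_i=p_i,$$
every layer of stage $i$ has $p_i$ active nodes. Join the active nodes of consecutive layers by independent uniform bijections.

For each resulting edge $u\to v$, set to 1 the switch $(u,v)$, the segments of row $u$ before it, and the segments of column $v$ after it. Set everything else to 0. We call such inputs *clean*. They falsify only clauses of type 4, so
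$$\mathrm{viol}-1=x_1\quad\text{on the support of }\mu_x.$$

A *fact* is a statement "$u$ is inactive" or "$u\to v$ is an edge". A *pattern* is a conjunction of facts that holds on some clean input. On clean inputs, each variable is determined by asking for the successor, if any, or the predecessor, if any, of a single node. So a conjunction of width $d$ is, on clean inputs, a disjoint union of patterns with at most $d$ facts each.

Fix a pattern $P$ with at most $d<n$ facts. It requires some elements of each random set to be active and others to be inactive. In stage $i$, denote these numbers by:

- $a_i,\bar a_i$ for the groups, including requirements that come from linked nodes;
- $b_i,\bar b_i$ for the spare nodes;
- $\alpha_{i\ell},\bar\alpha_{i\ell}$ for inner layer $\ell$.

Each pair sums to at most $d$, and all these numbers together sum to at most $2d$.

Let $e_{i\ell}$ count the edges of $P$ between layers $\ell-1$ and $\ell$. Since $d<n$, we can choose $g_i\in[n]$ with $e_{ig_i}=0$. For each inner layer, put $e'_{i\ell}=e_{i\ell}$ if $\ell<g_i$, and $e'_{i\ell}=e_{i,\ell+1}$ otherwise. Then $e'_{i\ell}\le\alpha_{i\ell}$, so
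$$R_i(p):=\frac{\prod_{\ell=1}^{n-1}(p)_{\alpha_{i\ell}}}{\prod_{\ell=1}^{n}(p)_{e_{i\ell}}}=\prod_{\ell=1}^{n-1}\ \prod_{r=e'_{i\ell}}^{\alpha_{i\ell}-1}(p-r)$$
is a polynomial with integer coefficients.

**Claim 4.1.** *Let $p\ge\max(e_{i1},e_{in})$ be an integer. If some $\alpha_{i\ell}$ exceeds $p$, then $R_i(p)=0$. Otherwise all linear factors of $R_i(p)$ are positive.*

*Proof.* The second statement is immediate. Suppose $\alpha_{i\ell}>p$ for some $\ell<g_i$, and take the least such $\ell$. Then $e'_{i\ell}\le p$, because either $\ell=1$ or $e_{i\ell}\le\alpha_{i,\ell-1}\le p$. So the factor with $r=p$ occurs. If instead all such $\ell$ satisfy $\ell\ge g_i$, take the greatest and argue from layer $n$. ∎

**Lemma 4.2.** *For every admissible $x$,*
$$\mu_x(P)=\prod_{i=1}^L(\kappa_i)_{a_i}\,(\sigma_i)_{b_i}\,R_i(p_i)\cdot\frac{(n-\kappa_i)_{\bar a_i}}{(n)_{a_i+\bar a_i}}\cdot\frac{(W-\sigma_i)_{\bar b_i}}{(W)_{b_i+\bar b_i}}\cdot\prod_{\ell=1}^{n-1}\frac{(W-p_i)_{\bar\alpha_{i\ell}}}{(W)_{\alpha_{i\ell}+\bar\alpha_{i\ell}}}.\tag{1}$$
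*The right side is a polynomial in $x$ of total degree at most $2d$.*

*Proof.* If some $a_i>\kappa_i$ or $b_i>\sigma_i$, both sides vanish. Otherwise $e_{i1}\le\kappa_{i+1}+c_i+\sigma_i=p_i$ and $e_{in}\le Qa_i\le p_i$ for every $i$. If now some $\alpha_{i\ell}>p_i$, both sides vanish by Claim 4.1.

In the remaining case, $e_{i\ell}\le p_i$ for all $i,\ell$. A uniform $j$-subset of an $M$-set contains $a$ given elements and avoids $\bar a$ others with probability $(j)_a(M-j)_{\bar a}/(M)_{a+\bar a}$. A uniform bijection between $p$-sets contains $e$ given disjoint edges with probability $1/(p)_e$. Multiplying these probabilities gives (1). ∎

### 4.2 Lower Bound on Denominators

*Proof of Theorem 1.1.* Take $\mathrm{NET}(Q,L,n)$ with $n=3Q-1$, so that $W=3Q^2-1$. Item 1 follows from Proposition 3.1.

Consider a rational certificate of degree $d\le(Q-1)/2$. Split its conjunctions into patterns and take expectations. For every admissible $x$ we obtain
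$$x_1=\sum_P\lambda_P\,\mu_x(P),\tag{2}$$
where each $\lambda_P$ is a coefficient of the certificate and patterns may repeat.

Read $\mu_x(P)$ as the polynomial (1). Both sides of (2) have degree at most $Q-1$, and every point of the grid $\{1,\dots,Q\}^L$ is admissible. Hence (2) is an identity of polynomials.

First evaluate at the admissible point $x=0$. Non-negativity gives $\mu_0(P)=0$ for every $P$ in the sum. At this point:

- $\kappa_1=1$, and $\kappa_i=Q$ for $2\le i\le L$;
- $\sigma_i=0$ and $Q\le p_i\le Q^2$ for all $i$.

Since $d<Q$, the only factors of (1) that can vanish are $(\kappa_1)_{a_1}$ and the $(\sigma_i)_{b_i}$. So each $P$ has $a_1\ge2$ or some $b_i\ge1$. Its numerator in (1) therefore contains one of the factors $\kappa_1,\sigma_1,\dots,\sigma_L$.

The denominator in (1) is prime to $Q$. Indeed, $n\equiv W\equiv-1\pmod Q$, and each falling factorial there has fewer than $Q$ factors.

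Now evaluate at the integer point $x_i=-Q^{i-1}$, where
$$\kappa_1=0,\qquad\sigma_1=\dots=\sigma_{L-1}=0,\qquad\sigma_L=-Q^L.$$
Identity (2) becomes
$$-1=Q^L\sum_P\lambda_Pu_P,$$
where each $u_P$ is a rational number with denominator prime to $Q$. Some $\lambda_P$ must therefore have $Q$-adic valuation at most $-L$. This proves item 2.

The final statement follows by passing to $\mathrm{NET}(Q,L,n)^\oplus$ and applying Lemma 2.1. ∎

### 4.3 Lower Bound for Fixed Denominators

For constant $Q$, the preceding argument stops at constant degree. We now use an impossible *fractional* number of violations,
$$\kappa^*=1+1/Q.$$
Fix $q$ not divisible by $Q$, and put $k=\lfloor q/Q\rfloor+2$. Let $K>k+1$ be a large constant. The constants in $O(1/K)$ below depend only on $Q$ and $q$.

Suppose $\rho_1,\dots,\rho_K$ are distributions on the inputs of a formula, with $\mathrm{viol}=\kappa$ on the support of $\rho_\kappa$. All events are taken within the union of these supports.

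**Definition 4.3.** A non-empty event $P$ is *regular with profile* $\pi(\kappa)=c\prod_{j=1}^t(\kappa-r_j)$, where $c>0$ and all $r_j\ge0$, if for every $\kappa\in[K]$:

- $(1-1/K)\,\pi(\kappa)\le\rho_\kappa(P)\le\pi(\kappa)$;
- if $\pi(\kappa)\ne0$, then $\kappa>r_j$ for all $j$.

It is *simple* if $\pi(\kappa)=c(\kappa-1)$, and *safe* if $t\le k$ and $\pi(\kappa^*)\ge0$.

For $0\le r<\kappa\le K$ we have $(\kappa-r)/(K-r)\le\kappa/K$. So a regular event with a profile of degree $t$ satisfies
$$\rho_\kappa(P)\le2(\kappa/K)^t\,\rho_K(P).\tag{3}$$

Define $\varphi(\kappa)=(q(\kappa-1))_k$. Exactly one factor of $\varphi(\kappa^*)=(q/Q)_k$ is negative and none is zero. Hence $\varphi(\kappa^*)<0$.

**Lemma 4.4.** *For sufficiently large $K$, no non-negative combination $H$ of safe events satisfies $\mathbb E_{\rho_\kappa}H=\varphi(\kappa)+O(1/K)$ for all $\kappa\in[k+1]$.*

*Proof.* Let $\psi$ be the same combination of the profiles. It has degree at most $k$, and $\psi(\kappa^*)\ge0$. Regularity gives $\psi(\kappa)=\varphi(\kappa)+O(1/K)$ at the $k+1$ given points. By Lagrange interpolation the same estimate holds at $\kappa^*$. For large $K$, this contradicts $\varphi(\kappa^*)<0$. ∎

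**Lemma 4.5.** *For sufficiently large $K$, there is no identity $q(\mathrm{viol}-1)=\sum_jP_j$ on the supports in which all $P_j$ are regular and every non-empty intersection of $k$ simple $P_j$ is safe.*

*Proof.* Every $P_j$ has $\rho_1(P_j)=0$, so its profile vanishes at 1. It is therefore simple or has a profile of degree at least 2. For $\kappa\le k+1$, inequality (3) bounds the total $\rho_\kappa$-probability of the events of the second kind by
$$2(\kappa/K)^2\cdot q(K-1)=O(1/K).$$

Let $G$ be the sum of the simple events. Under $\rho_\kappa$, it is an integer between 0 and $q(\kappa-1)$, and it equals $q(\kappa-1)$ except with probability $O(1/K)$. Thus
$$\mathbb E_{\rho_\kappa}(G)_k=\varphi(\kappa)+O(1/K).$$
Since $G$ is a sum of indicators, $(G)_k$ is the sum of their intersections over all ordered $k$-tuples of distinct indices. Each non-empty intersection is safe, contradicting Lemma 4.4. ∎

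We apply this to $\mathrm{NET}(Q,1,n)$ with $\rho_\kappa=\mu_{\kappa-1}$, dropping the stage index. Here $\sigma=Q(\kappa-1)$ and $p=Q\kappa$.

**Lemma 4.6.** *Let $n\ge K^2$. Every non-empty pattern with at most $n/K^2$ facts is regular, with profile $c\,(\kappa)_a(\sigma)_bR(p)$ for some $c>0$. This profile is non-negative at $\kappa^*$ if $a\le1$ or if its degree is at most 2.*

*Proof.* By (1), the probability of the pattern is such a profile multiplied by
$$\frac{(n-\kappa)_{\bar a}}{(n)_{\bar a}}\cdot\frac{(W-\sigma)_{\bar b}}{(W)_{\bar b}}\cdot\prod_\ell\frac{(W-p)_{\bar\alpha_\ell}}{(W)_{\bar\alpha_\ell}}.$$
This is the probability that random sets of density at most $K/n$ avoid at most $n/K^2$ given elements. It lies in $[1-1/K,1]$.

The roots of the profile are non-negative. If the profile is nonzero at $\kappa\in[K]$, then $a\le\kappa$ and $b\le\sigma$. It follows that $e_1,e_n\le p$, and all linear factors are positive by Claim 4.1. This proves regularity.

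At $\kappa^*$ we have $\sigma=1$ and $p=Q+1$. Suppose $a\le1$. If $b\ge2$, the profile vanishes. Otherwise $e_1\le Q+b\le p$ and $e_n\le Qa\le p$, so $R(p)\ge0$ by Claim 4.1.

Finally, a profile of degree at most 2 with $a\ge2$ is $c\kappa(\kappa-1)$, which is positive at $\kappa^*$. ∎

*Proof of Theorem 1.2, item 1.* Suppose $\mathrm{NET}(Q,1,n)$ has a $q$-integral certificate of degree at most $n/(kK^2)$. Multiply it by $q$, repeat each term according to its coefficient, and split the terms into patterns. By Lemma 4.6, these patterns and their non-empty $k$-fold intersections are regular.

A simple pattern has $a=0$, since otherwise its profile would vanish at 0. When $a=0$, the degree of the profile is
$$b+\sum_\ell\alpha_\ell-\sum_\ell e_\ell.$$
This counts the maximal paths formed by the edges of the pattern that do not start at a fixed node.

Consider an intersection of $k$ simple patterns. The first node of any such path in it also starts such a path in one of the $k$ patterns. So the intersection has $a=0$ and a profile of degree at most $k$. It is safe by Lemma 4.6, contradicting Lemma 4.5.

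The degree must therefore be $\Omega(n)=\Omega(N^{1/3})$. Proposition 3.1 and Lemma 2.1 give the claimed bounds for $\mathrm{NET}(Q,1,n)^\oplus$. ∎

### 4.4 An Optimal Separation

*Proof of Theorem 1.2, item 2.* Take $n$ *customers* with $Q$ *slots* each, and $Q(n-1)$ *tokens*. Every slot and every token has a pointer of $h=\lceil\log_2(Qn+1)\rceil$ bits. A pointer names an object of the other kind or names nothing; fix one value $\bot$ that names nothing. A slot and a token are *matched* if they name each other. A customer is *served* if all its slots are matched.

Store each pointer as $Bw$, where $w$ is a block of $5h$ variables. Here $B\in\mathbb F_2^{h\times5h}$ is chosen so that every nontrivial combination of its rows has weight greater than $h$. A random matrix fails this with probability at most $2^{-4h}\sum_{j\le h}\binom{5h}{j}<1$, so $B$ exists. In a uniformly random encoding of any given pointer, any $h$ variables of the block are uniformly distributed. There are $N=\Theta(n\log n)$ variables.

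A decision tree of depth $O(\log n)$ determines whether a given customer is served. Include one clause for each leaf at which it is not. Then $\mathrm{viol}$ is the number of unserved customers, and counting tokens gives
$$Q(\mathrm{viol}-1)=\#\{\text{unmatched tokens}\}+\#\{\text{matched slots of unserved customers}\}.$$
The right side is a sum of $O(n)$ Boolean functions with decision trees of depth $O(\log n)$. This is the required $Q$-integral certificate.

For the lower bound, define $\rho_\kappa$ as follows. Choose $\kappa$ customers uniformly to be *empty*. Match all slots of the other customers to tokens by a uniform injection, leaving $\sigma=Q(\kappa-1)$ tokens unmatched. Set all unused pointers to $\bot$, and encode the pointers independently and uniformly.

Consider an event that declares $a$ customers empty, declares $b$ tokens unmatched, and specifies all matches of $e$ other customers. Allow it also to impose a conjunction that reads at most $h$ variables from each block whose pointer is not specified by these declarations. If the event is non-empty, its probability is
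$$c'\cdot\frac{(\kappa)_a(n-\kappa)_e}{(n)_{a+e}}\cdot\frac{(\sigma)_b}{(Q(n-1))_{Qe+b}},$$
where $c'>0$ accounts for the conjunction and does not depend on $\kappa$. If $e\le n/K^2$, then $(n-\kappa)_e/(n)_e\in[1-1/K,1]$. The event is then regular, with profile $c\,(\kappa)_a(\sigma)_b$.

A conjunction of width $D$ reads more than $h/k$ variables from at most $Dk/h$ blocks. Split it into cases according to the owners of these blocks:

- for a slot, declare its customer empty or specify all matches of that customer;
- for a token, declare it unmatched or specify all matches of its customer.

This gives disjoint events of the form above, with $a+b+e\le Dk/h$. A non-empty intersection of $k$ such events has the same form, with $a+b+e\le Dk^2/h$.

Suppose $D\le nh/(k^2K^2)$. Then all these events are regular. The simple ones have $(a,b)=(0,1)$. An intersection of $k$ simple ones has profile $c\,(\sigma)_b$ with $b\le k$, which is non-negative at $\sigma=1$. It is therefore safe.

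By Lemma 4.5, every $q$-integral certificate has degree $\Omega(nh)=\Omega(N)$. XOR substitution keeps the width logarithmic and keeps the formula and its $Q$-integral certificate of polynomial size. Lemma 2.1 then gives both lower bounds. ∎

### 4.5 Separating Integral from Real Factorizations

Theorem 2.3 concerns real coefficients, and $\mathrm{viol}-1$ has low degree over the reals. We therefore lift a quadratic function of it and return to integers through Lemma 2.2.

*Proof of Theorem 1.3.* Let $\mathcal C=\mathrm{NET}(Q,1,n)$. Since $q<Q$, we have $k=2$. Put
$$F=\varphi(\mathrm{viol}_{\mathcal C})=q(\mathrm{viol}_{\mathcal C}-1)\big(q(\mathrm{viol}_{\mathcal C}-1)-1\big).$$
This function is non-negative, has degree at most 6, and satisfies $0<\mathbb EF=O(N^2)$.

We claim that $\deg^+(F+\eta)>n/K^2$ whenever $0\le\eta\le1/K$. Otherwise, split a representation into patterns. For $\kappa\le3$, inequality (3) shows that the patterns with profiles of degree at least 3 contribute at most
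$$2(3/K)^3\,(\varphi(K)+\eta)=O(1/K)$$
to the expectation under $\rho_\kappa$. All remaining patterns are safe by Lemma 4.6. This contradicts Lemma 4.4 and proves the claim.

Add dummy variables so that $F$ has $N'=N^3$ variables. Then $\mathbb EF/(100N')\le1/K$ for large $n$. Apply Theorem 2.3 to $F/\mathbb EF$ with $\beta=\lceil100\log N'\rceil$. The dummy variables only duplicate rows and columns, so we obtain a gadget $g$ with
$$\mathrm{rank}^+(F\circ g^N)=2^{\Omega(n)}.$$
Put $M=(\mathrm{viol}_{\mathcal C}-1)\circ g^N$. Lemma 2.2 gives $\mathrm{rank}^{\mathbb N}(qM)=2^{\Omega(n)}$.

By Proposition 3.1, $Q(\mathrm{viol}_{\mathcal C}-1)$ is a non-negative integer combination of $O(N)$ conjunctions of width at most 3. After composition with $g$, each conjunction splits into at most $2^{3\beta}$ rectangles, according to the relevant coordinates of $X$. Hence $\mathrm{rank}^{\mathbb N}(QM)=O(N2^{3\beta})$.

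It remains to realize $M$ as a slack matrix, for which we use the reduction in [8]. Introduce an input bit for each pair $(C,\xi)$, where $C$ is a clause and $\xi$ assigns a string in $\{0,1\}^\beta$ to each variable of $C$. There are $\nu=\Theta(N2^{3\beta})=n^{O(1)}$ bits.

- A row $X$ gives the input in which bit $(C,\xi)$ is 1 exactly when $\xi$ agrees with $X$.
- A column $Y$ gives the input in which bit $(C,\xi)$ is 0 exactly when applying $g$ to $\xi$ and $Y$ falsifies $C$.

The number of bits that are 1 in the first input and 0 in the second is $M(X,Y)+1\ge1$. Assigning value 1 to all row inputs and value 0 to all column inputs therefore defines a partial monotone function $f$. Up to repeated rows and columns, $S_f^+-\mathbb 1=M$, and the theorem follows. ∎
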